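\documentclass[9pt,shortpaper,twoside,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\ball}{\mathcal B}
\newcommand{\co}{\overline{\mathrm{co}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{On inf-convolution-based practical stabilization under computational uncertainty: a short proof with a sampling-dependent noise bound}
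\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Schmidt, Osinenko and Streif on robust practical stabilization by inf-convolution-based sample-and-hold control with inexact optimization.
The system is locally bounded and locally Lipschitz in the state, uniformly in the input, and has a locally Lipschitz control Lyapunov function (CLF).
The additional regularity assumption on the CLF in the original theorem is not needed.
The proof moves the computed minimizer slightly, as in Ekeland's variational principle, and makes every estimate at the new point.
It yields explicit bounds on the sampling time, the disturbance, the noise and the optimization errors.
One correction to the original statement is required: the measurement error, or at least its change from one sample to the next, must be small relative to the sampling time.
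A case study with Artstein's circles shows that the statement is false without such a condition.
\end{abstract}

\section{Introduction} \label{sec:intro}

Continuous static feedback is not sufficient to stabilize all controllable nonlinear systems \cite{Brockett}.
One remedy is a discontinuous control law applied in the sample-and-hold (SH) mode.
With a fixed sampling time, the aim is then practical stability, that is, steering a given starting ball into a given target ball and keeping the state there.

Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS} obtained such control laws from the inf-convolution (InfC) of a nonsmooth control Lyapunov function (CLF).
For related techniques, see the survey \cite{Survey}.
Robustness of SH control to measurement errors that are small relative to the sampling time was established in \cite{Sontag}, \cite{Clocks}, \cite{CLRS}.
InfC control solves two optimization problems at each sample, and in practice both are solved only approximately.
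An error in the second one, which selects the control action, simply adds to the decay estimate, see, e.\,g., \cite{Stochastic}.
An error in the first one destroys the subgradient inequality on which that estimate rests.
Osinenko, Beckenbach and Streif \cite{OBS} overcame this by assuming that the difference quotients of the CLF converge locally uniformly, and left open whether the assumption is necessary.
Schmidt, Osinenko and Streif \cite[Theorem~1]{SOS} weakened it and included disturbance and measurement noise.

\textit{The purpose of this work is to prove the latter theorem by a short argument that needs no assumption of this kind.}
Three choices make the argument short.
First, the CLF condition is applied at a point near the computed minimizer at which the subgradient inequality almost holds.
Second, every estimate is made at this one point, so that no comparison functions and no separate approximation or Lipschitz properties of the InfC are needed.
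Third, all tolerances are expressed through the InfC parameter and the sampling time, which leaves one smallness condition to check.

The ingredients are classical.
The nearby point is that of Ekeland's variational principle \cite{Ekeland}, whose elementary finite-dimensional proof \cite{HU} is included.
The quadratic expansion of the InfC comes from \cite{CLSS}, and its inexact form from \cite{OBS}.
Treating the measured states as a perturbed trajectory follows \cite{Sontag}, \cite{Clocks}.
The contribution lies in their combination.

The statement in \cite{SOS} needs one correction.
As printed, it allows a noise bound that is independent of the sampling time, and in that form it is false.
It is proved here with a noise bound proportional to the sampling time, which is the best possible order.
It is also proved as printed for noise that varies slowly enough.
Section~\ref{sec:main} states these results and Section~\ref{sec:case} gives the counterexample.
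Complete proofs, which rely on no cited result, are in the appendix.

\textit{Notation}: $\norm{\cdot}$ and $\scal{\cdot,\cdot}$ are the Euclidean norm and scalar product; $\ball_R(x)$ is the closed ball of radius $R$ about $x$, and $\ball_R := \ball_R(0)$; $\co$ is the closed convex hull; $\N = \{0,1,\dots\}$.

\section{Preliminaries} \label{sec:prelim}

\subsection{System description and assumptions}

For a sampling time $\delta > 0$, consider the SH system
\begin{equation} \label{eqn:sys}
	\dot x = f(x, u_k) + q(t), \quad t \in [k\delta, (k+1)\delta], \ k \in \N,
\end{equation}
with state $x \in \R^n$, control actions $u_k$ in a compact set $\U \subset \R^m$, and a measurable disturbance $q$.
The action $u_k$ is computed from the measurement $\hat x_k = x(k\delta) + e_k$.

\begin{asm}[System properties] \label{asm:sys}
	There are numbers $\bar q, \bar e$ with $\norm{q(t)} \le \bar q$ and $\norm{e_k} \le \bar e$ for all $t$ and $k$.
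	On every ball, $f(\cdot, u)$ is bounded and Lipschitz, uniformly in $u \in \U$.
\end{asm}

This is \cite[Assumption~1]{SOS} with the boundedness of $f$ made explicit.
Boundedness is automatic for continuous $f$.
Here, as in the proof in \cite{SOS}, it is used only for actions in the set $\U^*$ defined below.

\subsection{Controller description}

A \emph{CLF} is a proper, positive-definite, locally Lipschitz function $V: \R^n \to \R$ such that, for each compact $\Y \subset \R^n$, some compact $\U(\Y) \subseteq \U$ satisfies
\begin{equation} \label{eqn:decay}
	\inf_{\theta \in \co f(z, \U(\Y))} \D_\theta V(z) \le -w(z) \quad \text{for all } z \in \Y.
\end{equation}
Here, $w$ is a fixed continuous non-negative function that is positive off the origin, and
\[
	\D_\theta V(z) := \liminf_{\mu \to 0^+} \frac{V(z + \mu\theta) - V(z)}{\mu}.
\]
For $\alpha \in (0,1)$, the InfC of $V$ is
\[
	V_\alpha(x) := \inf_{y \in \R^n} \Phi(x,y), \quad \Phi(x,y) := V(y) + \frac{\norm{x-y}^2}{2\alpha^2}.
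\]

As in the proof in \cite{SOS}, the controller works with a fixed $\alpha$, a fixed large ball $\Y$ and the set $\U^* := \U(\Y)$.
At step $k$, it finds any $y_k$ with
\begin{equation} \label{eqn:y}
	\Phi(\hat x_k, y_k) \le V_\alpha(\hat x_k) + \eps_k.
\end{equation}
It then takes any $\tilde y_k \in \ball_\chi(y_k)$, sets $\zeta_k := (\hat x_k - \tilde y_k)/\alpha^2$, and applies any $u_k \in \U^*$ with
\begin{equation} \label{eqn:u}
	\scal{\zeta_k, f(\tilde y_k, u_k)} \le \inf_{u \in \U^*} \scal{\zeta_k, f(\tilde y_k, u)} + \eta_k.
\end{equation}
The numbers $\eps_k, \eta_k \ge 0$ are the optimization accuracies.
Following \cite{SOS}, this control is called \emph{uInfC}.
The choice $\tilde y_k = y_k$ gives its basic form, while \cite[Algorithm~1]{SOS} takes for $\tilde y_k$ a nearby point supplied by the regularity assumption.
Both are covered below.

For an exact minimizer $y$ of $\Phi(x,\cdot)$, the vector $\zeta = (x-y)/\alpha^2$ satisfies $\scal{\zeta,\theta} \le \D_\theta V(y)$.
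The following lemma replaces this inequality for approximate minimizers.

\begin{lem} \label{lem:near}
	Let $V$ be continuous and non-negative, and let $\Phi(x,y) \le V_\alpha(x) + \alpha^4$.
	Then there is $z \in \ball_{\alpha^3}(y)$ with $\Phi(x,z) \le \Phi(x,y)$ such that $p := (x-z)/\alpha^2$ satisfies
	\begin{equation} \label{eqn:sub}
		\scal{p,\theta} \le \D_\theta V(z) + \alpha\norm\theta \quad \text{for all } \theta \in \R^n.
	\end{equation}
\end{lem}

The control goal is as follows.

\begin{dfn}[Robust practical stabilization by uInfC] \label{dfn:stab}
	The uInfC control robustly practically stabilizes \eqref{eqn:sys} if, for all $R > r > 0$, there are controller parameters $\alpha$, $\Y$ and $\chi > 0$, numbers $\tilde\delta, \tilde q, \tilde\eta > 0$ and a positive function $\tilde\eps$ on $\R^n$ with the following property.
	For every $\delta \in (0,\tilde\delta]$ there is $\tilde e > 0$ such that, whenever
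	\[
		\bar q \le \tilde q, \quad \bar e \le \tilde e, \quad \eta_k \le \tilde\eta, \quad \eps_k \le \tilde\eps(\hat x_k) \quad (k \in \N),
	\]
	each closed-loop trajectory with $x(0) \in \ball_R$ is bounded and stays in $\ball_r$ from some time on.
\end{dfn}

\begin{rem} \label{rem:dfn}
	In \cite[Definition~2]{SOS}, the bound $\tilde e$ depends on $r$ and $R$ alone.
	This is the only requirement relaxed in Definition~\ref{dfn:stab}.
	Section~\ref{sec:case} shows that it cannot be met in general.
\end{rem}

\section{Robust practical stabilization under computational uncertainty} \label{sec:main}

Given $R > r > 0$, set
\[
	M := \max_{\norm x \le R+1} V(x), \qquad v := \frac13 \min_{\norm x \ge r} V(x),
\]
so that $0 < 3v \le M$.
Let $\Y$ be any ball that contains $\ball_1(z)$ for all $z$ with $V(z) \le M+1$.
Let $L \ge 1$ be a bound for $\norm f$ on $\Y \times \U^*$ and a Lipschitz constant on $\Y$ of $V$ and of each $f(\cdot,u)$, $u \in \U^*$.
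Finally, set
\begin{equation} \label{eqn:alpha}
	\bar w := \min_{z \in \Y, \, V(z) \ge v} w(z) > 0, \qquad \alpha_0 := \frac{\min\{1, v, \bar w\}}{40 L^2}.
\end{equation}

\begin{thm} \label{thm:main}
	Let Assumption~\ref{asm:sys} hold, let $V$ be a CLF, and let $R > r > 0$ and $0 < \alpha \le \alpha_0$.
	Suppose that, for all $k \in \N$,
	\begin{gather}
		\delta, \chi \le \alpha^3, \qquad \bar q, \bar e, \eta_k \le \alpha, \label{eqn:tol1} \\
		\eps_k \le \alpha\delta, \qquad \norm{e_{k+1} - e_k} \le \alpha\delta. \label{eqn:tol2}
	\end{gather}
	Then each trajectory of \eqref{eqn:sys} under uInfC with $x(0) \in \ball_R$ exists for all $t \ge 0$ and stays in $\Y$, as do the points $y_k$ and $\tilde y_k$.
	Moreover, $x(t) \in \ball_r$ for all $t \ge T := 1 + 2M/\bar w$.
\end{thm}

The proof in the appendix runs as follows.
Lemma~\ref{lem:near}, applied to $\hat x_k$ and $y_k$, gives a point $z$ and a vector $p$.
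By \eqref{eqn:sub}, $p$ is bounded independently of $\alpha$, so the state stays near $z$ during the sampling period.
Since $(\tilde y_k, \zeta_k)$ is close to $(z,p)$, the computed action nearly achieves the decay rate $w(z)$.
Using $z$ as a trial point for $V_\alpha(\hat x_{k+1})$ then gives the sample-to-sample decay.

The corrected form of \cite[Theorem~1]{SOS} is a direct consequence.

\begin{cor} \label{cor:main}
	Let Assumption~\ref{asm:sys} hold and let $V$ be a CLF.
	Then uInfC robustly practically stabilizes \eqref{eqn:sys} in the sense of Definition~\ref{dfn:stab}.
	For any $\alpha \in (0,\alpha_0]$, one may take
	\[
		\chi = \alpha^3/2, \quad \tilde\delta = \alpha^3, \quad \tilde q = \tilde\eta = \alpha, \quad \tilde e = \alpha\delta/2,
	\]
	and a function $\tilde\eps$ that depends only on $V$ and $\alpha$.
	For noise with $\norm{e_{k+1} - e_k} \le \alpha\delta$ for all $k$, one may take $\tilde e = \alpha$ instead.
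\end{cor}

\begin{rem}
	By the last sentence, \cite[Theorem~1]{SOS} holds as printed for noise that is $\alpha$-Lipschitz in time.
	For a related use of noise with small variation, see \cite{AB}.
	The function $\tilde\eps$ is independent of $\delta$, but no positive lower bound on it is claimed.
	A state-independent accuracy, as in \cite[Remark~1]{SOS}, is given by $\eps_k \le \alpha\delta$ in Theorem~\ref{thm:main}.
	The proof in \cite{SOS} also bounds this accuracy by a multiple of $\delta$.
\end{rem}

\section{Case study: Artstein's circles} \label{sec:case}

It is known that measurement noise can trap a discontinuous feedback under fast sampling \cite{Sontag}, \cite{LS}.
The following instance shows that this also happens under the hypotheses of \cite{SOS}.
Identify $\R^2$ with $\mathbb C$ and consider Artstein's system \cite{Artstein} with two control actions,
\begin{equation} \label{eqn:AC} \tag{AC}
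	\dot x = u x^2, \qquad u \in \U = \{-1, 1\}.
\end{equation}
Let $V(x) := 2\norm x - \abs{\re x}$, a variant of the CLF recalled in \cite[Section~4.2]{Survey}.

\begin{prp} \label{prp:AC}
	The function $V$ is a CLF for \eqref{eqn:AC} and satisfies the regularity assumption \cite[Assumption~2]{SOS}.
	Nevertheless, for every $\delta \in (0, 1/2]$ and every map $\kappa: \R^2 \to \U$, there are $x(0) \in \ball_1$ and measurement errors of norm at most $3\delta$ such that the SH trajectory with $u_k = \kappa(\hat x_k)$ and $q \equiv 0$ never enters $\ball_{1/3}$.
\end{prp}

Now let any $\tilde e, \tilde\delta > 0$ be proposed for $R = 1$ and $r = 1/3$, and take $\delta = \min\{1/2, \tilde\delta, \tilde e/3\}$.
Whatever the parameters and accuracies of uInfC are, fixing one admissible output for each measurement defines a map $\kappa$.
By Proposition~\ref{prp:AC}, stabilization fails for some noise bounded by $\tilde e$.
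Hence $\tilde e$ must depend on $\delta$, and the linear dependence in Corollary~\ref{cor:main} is in general optimal up to a constant factor.

\begin{rem}
	The dependence on $\delta$ is lost at two places in the proof in \cite{SOS}.
	Part~4 bounds the effect of the noise on $V_\alpha$ by $L_V \delta \bar e$, whereas a Lipschitz constant $L_V$ gives only $L_V \bar e$.
	Part~3 treats the measurement $\hat x(t)$ as a solution of \eqref{eqn:sys}.
	If this is adopted as a hypothesis, the printed statement again follows from Corollary~\ref{cor:main}.
	Indeed, $\hat x$ is then a noise-free closed-loop trajectory, and it suffices to use the radii $R+1$ and $r/2$ and to take $\tilde e = \min\{1, r/2\}$.
\end{rem}

\section{Conclusion} \label{sec:concl}

Under Assumption~\ref{asm:sys}, InfC control based on any locally Lipschitz CLF remains practically stabilizing under small optimization errors, small disturbances, and noise that is small relative to the sampling time.
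Inexact computation of the InfC costs one elementary lemma in the analysis and requires no change to the controller.
The coupling between the noise and the sampling time, on the other hand, cannot be removed in general.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:near}}

\begin{proof}
	The function $z \mapsto \Phi(x,z) + \alpha\norm{z-y}$ is continuous and tends to infinity with $\norm z$.
	Let $z$ be a minimizer.
	Comparison with the value at $y$ gives
	\[
		0 \le \alpha\norm{z-y} \le \Phi(x,y) - \Phi(x,z) \le \alpha^4,
	\]
	which proves the first two claims.
	Comparison with the value at $z + \mu\theta$, $\mu > 0$, gives
	\[
		0 \le V(z+\mu\theta) - V(z) - \mu\scal{p,\theta} + \frac{\mu^2\norm\theta^2}{2\alpha^2} + \alpha\mu\norm\theta.
	\]
	Dividing by $\mu$ and taking the lower limit as $\mu \to 0^+$ yields \eqref{eqn:sub}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

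\begin{proof}
	Write $W_k := V_\alpha(\hat x_k)$.
	The inequalities $L \ge 1$, $4L\alpha \le 1$ and $\eps_k \le \alpha^4$ are used throughout.
	In Parts 1--3, fix $k$ such that the trajectory exists up to time $k\delta$ and $W_k \le M$.
	Let $z$ and $p$ be given by Lemma~\ref{lem:near} for $x = \hat x_k$ and $y = y_k$, so that
	\begin{equation} \label{eqn:z}
		W_k \le \Phi(\hat x_k, z) = V(z) + \tfrac12 \alpha^2 \norm p^2 \le W_k + \eps_k.
	\end{equation}

	\subsection*{Part 1: Locating the trajectory}

	By \eqref{eqn:z}, $V(z) \le M+1$, and hence $\ball_1(z) \subseteq \Y$.
	Therefore $\D_p V(z) \le L\norm p$, and \eqref{eqn:sub} with $\theta = p$ gives $\norm p \le L + \alpha \le 2L$.
	With \eqref{eqn:z}, it follows that
	\begin{equation} \label{eqn:close}
		\norm{\hat x_k - z} = \alpha^2\norm p \le \alpha/2, \qquad \abs{W_k - V(z)} \le L\alpha.
	\end{equation}
	Thus $\norm{x(k\delta) - z} \le 3\alpha/2$.
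	While the state is in $\ball_1(z)$, its speed is at most $2L$, and $2L\delta \le \alpha/2$.
	As $2\alpha < 1$, it cannot reach the boundary of $\ball_1(z)$ within one sampling period.
	So the trajectory exists on $[k\delta, (k+1)\delta]$, and on this interval
	\begin{equation} \label{eqn:traj}
		\norm{x(t) - z} \le 2\alpha, \qquad V(x(t)) \le W_k + 3L\alpha.
	\end{equation}

	\subsection*{Part 2: Decay rate of the computed action}

	We have $\norm{\tilde y_k - z} \le 2\alpha^3$ and hence $\norm{\zeta_k - p} \le 2\alpha$.
	In particular, $\tilde y_k$, like $y_k$, lies in $\ball_1(z) \subseteq \Y$.
	For every $u \in \U^*$,
	\begin{equation} \label{eqn:swap}
		\abs{\scal{\zeta_k, f(\tilde y_k,u)} - \scal{p, f(z,u)}} \le 2L\alpha + 4L^2\alpha^3 \le 3L\alpha.
	\end{equation}
	A linear function has the same infimum over a set as over its closed convex hull, and $\co f(z,\U^*) \subseteq \ball_L$.
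	So \eqref{eqn:sub} and \eqref{eqn:decay} give
	\[
		\inf_{u \in \U^*} \scal{p, f(z,u)} \le -w(z) + L\alpha.
	\]
	Applying \eqref{eqn:swap} to both sides of \eqref{eqn:u}, with $\eta_k \le L\alpha$, now yields
	\begin{equation} \label{eqn:rate}
		\scal{p, f(z,u_k)} \le -w(z) + 8L\alpha.
	\end{equation}

	\subsection*{Part 3: Sample-to-sample decay}

	Set $h := (\hat x_{k+1} - \hat x_k)/\delta$, that is,
	\[
		h = \frac1\delta \int_{k\delta}^{(k+1)\delta} \big( f(x(t),u_k) + q(t) \big) \, \mathrm dt + \frac{e_{k+1} - e_k}{\delta}.
	\]
	By \eqref{eqn:traj}, \eqref{eqn:tol1} and \eqref{eqn:tol2}, $\norm{h - f(z,u_k)} \le 2L\alpha + 2\alpha \le 4L\alpha$, and so $\norm h \le 2L$.
	Take $z$ as a trial point for $V_\alpha(\hat x_{k+1})$, expand the square, and use \eqref{eqn:z}, \eqref{eqn:rate}, $\eps_k \le \alpha\delta$ and $\delta \le \alpha^3$:
	\begin{equation} \label{eqn:step}
		\begin{split}
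			W_{k+1} &\le \Phi(\hat x_k, z) + \delta\scal{p,h} + \frac{\delta^2\norm h^2}{2\alpha^2} \\
			&\le W_k + \delta \big( \alpha - w(z) + 8L\alpha + 8L^2\alpha + 2L^2\alpha \big) \\
			&\le W_k - \delta w(z) + 20L^2\alpha\delta.
		\end{split}
	\end{equation}

	\subsection*{Part 4: Reaching the target ball}

	By \eqref{eqn:alpha}, $20L^2\alpha \le \min\{v, \bar w\}/2$.
	If $V(z) \ge v$, then $w(z) \ge \bar w$, and \eqref{eqn:step} gives $W_{k+1} \le W_k - \delta\bar w/2$.
	Otherwise, \eqref{eqn:close} and \eqref{eqn:step} give $W_{k+1} \le v + L\alpha + v/2 \le 2v$.
	Since $W_0 \le V(\hat x_0) \le M$ and $2v \le M$, induction shows that Parts 1--3 apply to every $k$, and that
	\[
		W_k \le \max\{ M - k\delta\bar w/2, \ 2v \}.
	\]
	In particular, the trajectory exists for all $t \ge 0$ and stays in $\Y$.
	Any $t \ge T$ lies in a sampling period with $k\delta \ge 2M/\bar w$, for which $W_k \le 2v$.
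	By \eqref{eqn:traj}, $V(x(t)) \le 2v + 3L\alpha < 3v$, and therefore $\norm{x(t)} < r$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
	Either condition on the noise implies those in \eqref{eqn:tol1} and \eqref{eqn:tol2}, so only $\tilde\eps$ remains to be found.
	The function $\Phi(x,\cdot) - V_\alpha(x)$ is continuous and coercive.
	Hence it has a positive minimum on the closed set of points at distance at least $\alpha^3/2$ from all its global minimizers.
	Let $\tilde\eps(x)$ be half of this minimum.
	If $\eps_k \le \tilde\eps(\hat x_k)$, then $y_k$ is within $\alpha^3/2$ of an exact minimizer, and $\tilde y_k$ is within $\alpha^3$ of it.
	The same $\tilde y_k$ and $u_k$ are thus admissible for uInfC with $\eps_k = 0$ and $\chi = \alpha^3$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prp:AC}}

\begin{proof}
	The function $V$ is Lipschitz, and $\norm x \le V(x) \le 2\norm x$.
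	For $x \ne 0$, choose $s \in \{-1,1\}$ with $s \re x = \abs{\re x}$.
	The function $y \mapsto 2\norm y - s \re y$ majorizes $V$ and equals it at $x$.
	Differentiating it along $\theta = f(x,-s) = -s x^2$ gives
	\[
		\D_\theta V(x) \le -2\norm x \abs{\re x} + (\re x)^2 - (\im x)^2 \le -\norm x^2.
	\]
	At $x = 0$, the velocity vanishes.
	So \eqref{eqn:decay} holds with $w(x) = \norm x^2$.

	For compact sets $\Y, \F$ and $\nu, \chi > 0$, \cite[Assumption~2]{SOS} asks for a $\chi$-dense subset $\tilde\Y$ of $\Y$ with the following property: for all small enough step sizes, the difference quotients of $V$ are within $\nu$ of $\D_\theta V(y)$, uniformly in $y \in \tilde\Y$ and $\theta \in \F$.
	As a difference of convex functions, $V$ has one-sided directional derivatives everywhere.
	At each point, its difference quotients are Lipschitz in $\theta$ with a common constant, so they converge uniformly on $\F$.
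	Any finite $\chi$-dense subset of $\Y$ therefore has the required property.

	Along nonzero solutions of \eqref{eqn:AC}, $\frac{\mathrm d}{\mathrm dt}(1/x) = -u$.
	Let $\mathbb A := \{ x : 1/2 \le \norm x \le 1 \}$.

	\textit{Case 1:} $\kappa$ has a constant value $s$ on $\mathbb A$.
	Take $x(0) = s$ and no noise.
	As long as the trajectory exists, $\xi := s/x$ is real and positive, with $\xi(0) = 1$ and $\dot\xi = -s u_k$.
	If $\xi(k\delta) \in [1,2]$, then $u_k = s$ and $\xi$ decreases during the sampling period.
	If $\xi(k\delta) < 1$, then $\xi$ stays below $1 + \delta$ during it.
	Thus $\xi \le 2$, that is, $\norm x \ge 1/2$, throughout.

	\textit{Case 2:} $\kappa$ takes both values on $\mathbb A$.
	Since $\mathbb A$ is connected, there are $a, b \in \mathbb A$ with $\kappa(a) = 1$, $\kappa(b) = -1$ and $\norm{a-b} \le \delta$.
	Take $x(0) = a$ and the measurements $a, b, a, b, \dots$
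	The actions alternate, so $1/x(t) = 1/a - \tau(t)$ with $\tau(t) \in [0,\delta]$.
	Hence
	\[
		\norm{x(t) - a} = \frac{\norm a^2 \tau(t)}{\norm{1 - a\tau(t)}} \le 2\delta,
	\]
	and the measurement errors have norm at most $3\delta$.
	Finally, $\norm{1/x(t)} \le 2 + \delta < 3$, so the trajectory never enters $\ball_{1/3}$.
\end{proof}

\end{document}
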